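\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bl}{{\boldsymbol{\ell}}}
\newcommand{\bL}{{\boldsymbol{L}}}
\newcommand{\bD}{{\boldsymbol{D}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bal}{{\boldsymbol{\alpha}}}
\newcommand{\bet}{{\boldsymbol{\eta}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\rd}{\,\mathrm{d}}
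\newcommand{\tran}{\mathsf{T}}
\DeclareMathOperator{\wal}{wal}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{Vol}

\title{The exact convergence rate of the median of linearly scrambled digital nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median of $2r-1$ linearly scrambled digital nets with $n=2^m$ points each is known to have root mean squared error $O(n^{-\beta-1/2+\epsilon})$ under dominating mixed smoothness $\beta$, provided $r\ge m$. We determine the exact rate. On the Sobolev ball of smoothness $\beta\ge1$ in $s$ dimensions, the smallest error this estimator can reach with $N$ function values has order
\[
N^{-\beta-1/2}(\log N)^{(s-1)(\beta-1)}(\log\log N)^{(s-1)(\beta-1/2)}.
\]
This holds for all nets with bounded $t$ parameter. Every fixed $r>2\beta-1$ attains this order, while $r<2\beta-1$ loses a power of $N$. We also obtain exact rates for fractional variation and Haar wavelet classes, for coarse scrambling, and for interlaced nets of every order.
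\end{abstract}

\section{Introduction}

Randomized quasi-Monte Carlo rules estimate an integral over $[0,1]^s$ from $n$ points that are individually uniform and collectively very evenly spread. A standard choice is a scrambled digital net \cite{Owen95}, usually implemented with the random linear scrambling of \cite{Mat}. For smooth integrands its root mean squared error (RMSE) is in general of order $n^{-3/2}(\log n)^{(s-1)/2}$ \cite{Owen97}.

There are two established ways to profit from more smoothness. Dick \cite{Dick11,DickErr} interlaces the digits of a scrambled net in $ds$ dimensions, which exploits mixed derivatives up to the chosen order $d$. Pan and Owen \cite{PO1,PO2} keep the ordinary net and take the median of independent linear scramblings; see also \cite{GSM}. The result closest to ours is due to Pan \cite[Theorems 4 and 6]{Pan}. Suppose the mixed derivatives of $f$ up to order $\alpha$ have a finite fractional variation, or a finite fractional Sobolev norm, of order $\lambda\in(0,1]$, and let $\beta=\alpha+\lambda$. Pan proves that the median of $2r-1$ replicates with $n=2^m$ and $r\ge m$ has RMSE $O(n^{-\beta-1/2+\epsilon})$ for every $\epsilon>0$.

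Later work gives dimension-independent bounds \cite{Pan2}, treats Hankel random nets \cite{GLT}, and covers Haar wavelet spaces under Suzuki's coarse scrambling \cite{YZP}. These rates also contain an $\epsilon$. They do not tell whether the median really loses anything against $n^{-\beta-1/2}$, how large the loss is, or how many replicates the RMSE bound needs.

This paper answers the three questions. Write $N=(2r-1)n$ for the total cost. For Pan's linearly scrambled estimator and Sobolev smoothness $\beta\ge1$, Theorem~\ref{thm:main} shows that every fixed $r>2\beta-1$ gives a worst-case RMSE of exact order
\begin{equation}\label{eq:intro}
N^{-\beta-1/2}(\log N)^{(s-1)(\beta-1)}(\log\log N)^{(s-1)(\beta-1/2)} .
\end{equation}
No other division of the budget between $n$ and $r$, and no other net with bounded $t$ parameter, gives a better order. For $r<2\beta-1$ the exact order is $n^{-1-r/2}(\log n)^{(s-1)r/2}$. Thus the hypothesis $r\ge m$ can be replaced by $r\ge2\beta-1$, and by nothing weaker. When $\beta=1$, the median of only three replicates turns the classical factor $(\log n)^{(s-1)/2}$ into $(\log\log n)^{(s-1)/2}$.

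We prove the theorem for linearly scrambled nets of any interlacing order $d$, where $d=1$ is the estimator above. For $\beta<d$ the error matches the lower bound for all randomized algorithms up to a constant. For $\beta\ge d$ and $s\ge2$ it does not, and we find the exact gap. Two known results put this in context. Ordinary scrambled nets are optimal on Hilbert spaces of Haar wavelet series \cite{HHY}, which corresponds to our Sobolev case with $\beta<d=1$. Ullrich's randomized Frolov rule attains $N^{-\beta-1/2}$ on mixed Sobolev spaces \cite{Ull}. So the logarithms in \eqref{eq:intro} belong to the estimator and not to the integration problem.

The upper bound follows Pan's scheme of excluding a small set of Walsh frequencies. It gains from two further ingredients. We use that most frequencies with large coefficients can never belong to the dual of a scrambled $(t,m,s)$-net, and we prove a bound on Walsh coefficients that stays summable across levels. The lower bound rests on long runs of zeros in the digits of scrambled dual vectors. We show that such runs occur for every net.

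Section~\ref{sec:back} defines the estimator and the function classes. Section~\ref{sec:rate} states the main theorem and proves its upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:disc} describes what remains open.

\section{Background and notation}\label{sec:back}

Let $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, $1{:}s=\{1,\dots,s\}$ and $\lg x=\max(1,\log_2x)$. For $\bl\in\N_0^s$, $|\bl|$ is the sum of the components. The size of a set $K$ is $\#K$. We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the parameters $s,d,t,\alpha,\lambda,q$ introduced below, and $A\asymp B$ if also $B\lesssim A$. The meaning of ``$m$ is large'' depends on the same parameters only.

We identify $k=\sum_{p\ge1}k(p)2^{p-1}\in\N_0$ with its vector of binary digits. The positions $p$ with $k(p)=1$ are the \emph{bits} of $k$. Their number is $\nu(k)$, and the highest is $\tp(k)$, with $\tp(0)=0$. The sum of all bits is $w(k)$. The sum of the $i$ highest bits, or of all bits if there are fewer, is $w_i(k)$. For a vector $\bk$, $\tp$ acts componentwise, while $w$ and $w_i$ are summed over the components. Arithmetic with digit vectors and binary matrices is modulo $2$.

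\subsection{Digital nets and linear scrambling}

Fix $s,d\in\N$ and $t\in\N_0$. For $m\in\N$ put
\[
n=2^m,\qquad S=ds,\qquad Q=t+S,\qquad m'=m-Q .
\]
Let $\cC_1,\dots,\cC_S\in\{0,1\}^{\infty\times m}$ generate a digital $(t,m,S)$-net. This means that, whenever $\bL\in\N_0^S$ and $|\bL|\le m-t$, the first $L_i$ rows of the matrices $\cC_i$ are jointly linearly independent. Finite matrices are padded with zero rows. Sobol's construction provides such matrices for all $m$ with a fixed $t$.

Let $M_1,\dots,M_S$ be independent infinite lower triangular matrices with ones on the diagonal and independent uniform binary entries below it. For $j\in1{:}s$, $c\in1{:}d$ and $p\in\N$, let row $d(p-1)+c$ of $C_j$ be row $p$ of $M_i\cC_i$, where $i=d(j-1)+c$. We write $j=j(i)$. Let $\bD$ be an independent uniform point of $[0,1)^s$. For $\iota\in\{0,1\}^m$, the $j$th coordinate of the point $\bx_\iota$ has digit vector $C_j\iota+\vec D_j$, where $\vec D_j$ lists the binary digits of $D_j$. As in \cite{Pan}, we work with infinite precision. Set
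\[
\mu=\int_{[0,1]^s}f(\bx)\rd\bx,\qquad \hat\mu=\frac1n\sum_\iota f(\bx_\iota),\qquad \err(f)=\hat\mu-\mu .
\]
The median of $2r-1$ independent copies of $\hat\mu$ is denoted by $\hat\mu^{(r)}$. For $d=1$ it is the linearly scrambled estimator of \cite{Pan}.

\begin{remark}\label{rem:coarse}
The matrices $\cC_i$ may themselves be random, drawn independently for each replicate and independently of the $M_i$ and $\bD$, as long as they always generate a $(t,m,S)$-net. We prove every estimate for a single replicate conditionally on the $\cC_i$, and neither the constants nor the test functions depend on them.

This covers coarse scrambling \cite{YZP}, where $\cC_i$ is multiplied by a uniform element $B_i$ of the group of invertible block lower triangular matrices with a fixed block size $e_i$. That group contains $M_i$, so $M_iB_i$ has the law of $B_i$. The matrices $B_i\cC_i$ generate a net with parameter $t+\sum_i(e_i-1)$, as one sees by rounding each $L_i$ up to a multiple of $e_i$.
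\end{remark}

\subsection{Walsh decomposition and the dual net}

For $x=\sum_px(p)2^{-p}$ let $\wal_k(x)=(-1)^{\sum_pk(p)x(p)}$. The products $\wal_\bk(\bx)=\prod_j\wal_{k_j}(x_j)$ form an orthonormal basis of $L^2([0,1]^s)$, and we write $\hat f(\bk)$ for the coefficients. Let $Z(\bk)=1$ if $\sum_jk_j^\tran C_j=0$ and $Z(\bk)=0$ otherwise. The average of $\wal_\bk$ over the net is $Z(\bk)\wal_\bk(\bD)$. Hence, given the matrices,
\begin{equation}\label{eq:decomp}
\err(f)=\sum_{\bk\ne\bzero}Z(\bk)\hat f(\bk)\wal_\bk(\bD)
\end{equation}
for $f\in L^2$, as an orthogonal series in $\bD$.

Define $\tilde\bk\in\N_0^S$ by $\tilde k_{d(j-1)+c}(p)=k_j(d(p-1)+c)$, and let
\[
\cD=\Bigl\{\bv\in\N_0^S:\sum_iv_i^\tran\cC_i=0\Bigr\}
\]
be the dual of the unscrambled net. Then $Z(\bk)=1$ exactly when $(M_i^\tran\tilde k_i)_{i\in1:S}\in\cD$.

For $v\ne0$, the vector $M_i^\tran v$ is the sum of the rows of $M_i$ indexed by the bits of $v$. It is therefore uniform among the vectors with highest bit $\tp(v)$, even conditionally on all rows before row $\tp(v)$. In particular, vectors with different highest bits have independent images. The same holds for $M_i^{-1}$. Indeed $M_i^{-1}$ has the law of $M_i$, because inversion permutes each finite group of unit lower triangular matrices.

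For $d=1$, the probability bound in the next lemma is \cite[Corollary 1]{PO2}.

\begin{lemma}\label{lem:dual}
\textup{(a)} For $\bk\ne\bzero$ we have $\Pr(Z(\bk)=1)\le2^{-m'}$. This probability is zero if $w_d(\bk)\le dm'$.

\textup{(b)} If $\bL\in\N_0^S$ and $|\bL|\ge m$, there is $\bv(\bL)\in\cD$ with $L_i<\tp(v_i(\bL))\le L_i+Q$ for all $i$.
\end{lemma}

\begin{proof}
The set $\cD(\bL)=\{\bv\in\cD:\tp(\bv)\le\bL\}$ is the kernel of a linear map on a space of dimension $|\bL|$. The rank lies between $\min(|\bL|,m-t)$ and $m$. So $\cD(\bL)=\{\bzero\}$ if $|\bL|\le m-t$, and
\begin{equation}\label{eq:count}
2^{|\bL|-m}\le\#\cD(\bL)\le2^{|\bL|-m+t}\qquad\text{if }|\bL|\ge m-t .
\end{equation}
For (a), let $\bL=\tp(\tilde\bk)$. The vector $(M_i^\tran\tilde k_i)_i$ is uniform on the set $\{\bv:\tp(\bv)=\bL\}$, which has at least $2^{|\bL|-S}$ elements. This gives the bound, and probability zero if $|\bL|\le m-t$. A bit $p$ of $\tilde k_i$ comes from a bit of $k_{j(i)}$ larger than $d(p-1)$, and different $i$ use different bits. Hence $|\bL|\le w_d(\bk)/d+S$, which finishes (a).

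For (b), put $\bL^+=\bL+(Q,\dots,Q)$. By \eqref{eq:count}, for each $i$ the fraction of $\bv\in\cD(\bL^+)$ with $\tp(v_i)\le L_i$ is at most $2^{t-Q}=2^{-S}$. Since $S2^{-S}<1$, some $\bv$ avoids all $S$ of these conditions.
\end{proof}

\subsection{Mean squared error of the median}

We use the following version of the argument in \cite[Section 2.4]{Pan}.

\begin{lemma}\label{lem:median}
Let $f\in L^2$ and $P(x)=\Pr(|\err(f)|>x)$. For all $K\subseteq\N_0^s$, $x>0$ and $1\le r_0\le r$,
\begin{gather}
P(x)\le2^{-m'}\#K+x^{-2}\sum_{\bk\notin K\cup\{\bzero\}}\Pr(Z(\bk)=1)\hat f(\bk)^2,\label{eq:cheb}\\
\Pr(|\hat\mu^{(r)}-\mu|>x)\le(4P(x))^{r_0}.\label{eq:amp}
\end{gather}
\end{lemma}

\begin{proof}
The first term of \eqref{eq:cheb} bounds the probability that $Z(\bk)=1$ for some nonzero $\bk\in K$. Outside this event, apply Chebyshev's inequality in $\bD$ to \eqref{eq:decomp}. If the median has error above $x$, so do at least $r$ replicates. This has probability at most $\min(1,\binom{2r-1}{r}P(x)^r)\le\min(1,4P(x))^r$.
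\end{proof}

\subsection{Function classes}

Fix $\alpha\in\N_0$ and $\lambda\in(0,1]$, and let $\beta=\alpha+\lambda$. Mixed derivatives $f^{(\bal)}$ are taken in the weak sense. We let $\cF$ be any one of three classes, each with an index $q\in[2,\infty]$. The first two are those of \cite[Theorems 6 and 4]{Pan}, and the third is a Haar wavelet class as in \cite{YZP}.

\medskip\noindent\textbf{(S) Fractional Sobolev class}, with $q=2$. Let $\|F\|_{\lambda,s}^2$ be the infimum of $\sum_u\|F_u\|_{L^2}^2$ over all representations
\begin{equation}\label{eq:RL}
F(\bx)=\sum_{u\subseteq1:s}\Gamma(\lambda)^{-\#u}\int_{[0,1]^u}F_u(\bz)\prod_{j\in u}(x_j-z_j)_+^{\lambda-1}\rd\bz\quad\text{a.e.}
\end{equation}
Here $F_\emptyset$ is a constant, and $x_+^{\lambda-1}=0$ for $x\le0$. The class is given by $\|f\|_{\alpha,\lambda}^2=\sum_{\bal\in\{0,\dots,\alpha\}^s}\|f^{(\bal)}\|_{\lambda,s}^2\le1$. For $\lambda=1$ this norm is equivalent to the usual Sobolev norm of dominating mixed smoothness $\beta$.

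\medskip\noindent\textbf{(V) Fractional variation class}, with $q=\infty$ if $\lambda<1$ and $q=2$ if $\lambda=1$. Let $\Delta(F,J)$ be the mixed difference of $F$ over a box $J$, and let $I_u$ integrate out the variables outside $u$. For $u\ne\emptyset$ put
\[
V^u_\lambda(F)^2=\sup_{\rho,\mathcal P}\sum_{J\in\mathcal P}\vol(J)^{1-2\lambda}\Delta(I_u(F\rho),J)^2 .
\]
Here $\mathcal P$ runs over partitions of $[0,1)^u$ into boxes, and $\rho=\prod_{j\notin u}\rho_j(x_j)$ with continuous $\rho_j:[0,1]\to[0,1]$. The class consists of the $f$ whose derivatives $f^{(\bal)}$, $\bal\in\{0,\dots,\alpha\}^s$, are continuous and satisfy $N_{\alpha,\lambda}(f)^2=\max_u\sum_\bal V^u_\lambda(f^{(\bal)})^2\le1$.

\medskip\noindent\textbf{(H) Haar wavelet class}, with $\lambda<1$ and any $q\in[2,\infty]$. Put
\[
\sigma_\bl(F)^2=\sum_{\tp(\bk)=\bl}\hat F(\bk)^2,\qquad [F]_{\lambda,q}=\bigl\|(2^{\lambda|\bl|}\sigma_\bl(F))_{\bl\in\N_0^s}\bigr\|_{\ell^q}.
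\]
The class is given by $[f^{(\bal)}]_{\lambda,q}\le1$ for all $\bal\in\{0,\dots,\alpha\}^s$.

\medskip
In all cases $q=2$ when $\beta$ is an integer. Pan's Theorem 2 concerns one more class, defined by a finite-difference variation. The lemma of \cite{Dick11} on which it rests has since been replaced by a Sobolev estimate \cite{DickErr}, so we treat that case through (S) with $\lambda=1$.

\section{Convergence rate of the median}\label{sec:rate}

Let $e(m,r)=\sup_{f\in\cF}(\E(\hat\mu^{(r)}-\mu)^2)^{1/2}$. Define
\[
\gamma=\beta-d+\tfrac12,\qquad \Psi_0(n)=n^{-\beta-1/2}(\lg n)^{(s-1)(1/2-1/q)},
\]
and
\[
\Psi(n)=\begin{cases}
\Psi_0(n)&\text{if $\beta<d$ or $s=1$},\\
\Psi_0(n)\,(\lg n)^{(s-1)(\beta-d)}(\lg\lg n)^{(ds-1)\gamma}&\text{if $\beta\ge d$ and $s\ge2$}.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $\cF$ be one of \textup{(S)}, \textup{(V)} and \textup{(H)}. For all $m,r\in\N$ and every digital $(t,m,ds)$-net, with $n=2^m$ and $N=(2r-1)n$, the following hold.
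\begin{enumerate}
\item[\textup{(i)}] If $r>2\gamma$, then $e(m,r)\lesssim\Psi(n)$.
\item[\textup{(ii)}] For every $r$, $e(m,r)\gtrsim\Psi(N)$.
\item[\textup{(iii)}] If $r<2\gamma$, then $e(m,r)\asymp n^{-d-r/2}(\lg n)^{(ds-1)r/2}$. If $r=2\gamma$, then $e(m,r)=O(n^{-\beta-1/2+\epsilon})$ for every $\epsilon>0$.
\end{enumerate}
In particular, $e(m,r)\asymp\Psi(N)$ as $m\to\infty$ for every fixed $r>2\gamma$.
\end{theorem}

The constant in (i) does not depend on $r$. A user who does not know $\beta$ can let $r$ tend to infinity arbitrarily slowly, and (i) then applies to every class for all large $m$.

\subsection{Bounds on the Walsh coefficients}

Put $\alpha_0=\lfloor\beta\rfloor$ and $\lambda_0=\beta-\alpha_0\in[0,1)$. The first lemma reduces the three classes to one condition. Note that $[F]_{0,2}=\|F\|_{L^2}$.

\begin{lemma}\label{lem:embed}
If $f\in\cF$, then $[(f-\mu)^{(\bal)}]_{\lambda_0,q}\lesssim1$ for all $\bal\in\{0,\dots,\alpha_0\}^s$.
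\end{lemma}

\begin{proof}
Subtracting $\mu$ only removes the coefficient $\hat f(\bzero)$. So there is nothing to prove for (H). For (S) with $\lambda=1$, differentiate \eqref{eq:RL}.

Consider (S) with $\lambda<1$, first for $s=1$. Use \eqref{eq:RL} to define $F$ on all of $\R$. Young's inequality gives $\sigma_0(F)\lesssim|F_\emptyset|+\|F_{\{1\}}\|_{L^2}$. For $\ell\ge1$, $\sigma_\ell(F)$ is the norm of the Haar component of level $\ell$, so
\[
\sigma_\ell(F)\le\|F(\cdot+2^{-\ell})-F\|_{L^2(\R)} .
\]
The difference on the right is the convolution of $F_{\{1\}}$ with the integrable kernel $((x+2^{-\ell})_+^{\lambda-1}-x_+^{\lambda-1})/\Gamma(\lambda)$. The Fourier transform of this kernel has modulus $|e^{\mathrm i\xi2^{-\ell}}-1||\xi|^{-\lambda}$, and
\[
\sup_{\xi\ne0}\ \sum_{\ell\ge1}4^{\lambda\ell}\min(4,4^{-\ell}\xi^2)|\xi|^{-2\lambda}<\infty .
\]
By Plancherel's theorem, the map $(F_\emptyset,F_{\{1\}})\mapsto(2^{\lambda\tp(k)}\hat F(k))_k$ is bounded from $\R\oplus L^2$ to $\ell^2$. Its $s$-fold Hilbert tensor power is bounded as well. This says that $[F]_{\lambda,2}\lesssim\|F\|_{\lambda,s}$ in dimension $s$.

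For (V) with $\lambda<1$, we use \cite[Corollary 1]{Pan} with $\alpha=0$. It states that $\sigma_\bl(F)\le2^{-\lambda|\bl|}\max_uV^u_\lambda(F)$ for continuous $F$ and $\bl\ne\bzero$. It remains to bound $\int f^{(\bal)}$ when some $\alpha_j\ge1$. Let $\bal'$ be $\bal$ with $\alpha_j$ lowered by one. The integral equals $\Delta(I_{\{j\}}f^{(\bal')},[0,1))$, whose modulus is at most $1$.

For (V) with $\lambda=1$, let $F=f^{(\bal)}$ with $\bal\in\{0,\dots,\alpha\}^s$, and let $u\ne\emptyset$. The step functions equal to $\Delta(I_uF,J)/\vol(J)$ on the cubes $J$ of successive dyadic grids form a martingale with $L^2$ norms at most $1$. Its limit $F_u$ satisfies $\Delta(I_uF,J)=\int_JF_u$ for dyadic cubes, and by continuity for all boxes. The ANOVA decomposition of $F$ therefore reads
\[
F(\bx)-\int F=\sum_{u\ne\emptyset}\int_{[0,1]^u}F_u(\bz)\prod_{j\in u}\bigl(z_j-\mathbf 1\{z_j>x_j\}\bigr)\rd\bz .
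\]
The right side and its derivatives of order at most one in each variable have $L^2$ norm $\lesssim1$, as required.
\end{proof}

Next we group frequencies by their highest bits, much as in \cite[Lemma 4]{Pan2}. Given $\bk$, delete the $\alpha_0$ highest bits of each component, or all bits if there are fewer, and call the result $\bk^-$. Put $\bl=\tp(\bk^-)$ and write $k_j=k_j^-+2^{\ell_j}\eta_j$. We call $\bl$ the \emph{level} and $\bet$ the \emph{shape} of $\bk$. The \emph{block} $B(\bl,\bet)$ consists of all frequencies with this level and shape. We have $\nu(\eta_j)\le\alpha_0$, with equality if $\ell_j>0$. Hence, for $\bk\in B(\bl,\bet)$,
\begin{equation}\label{eq:block}
\#B(\bl,\bet)\le2^{|\bl|},\quad w_{\alpha_0}(\bk)=\alpha_0|\bl|+w(\bet),\quad w_d(\bk)\le d|\bl|+w_d(\bet).
\end{equation}
The point of the next lemma is that one sequence in $\ell^q$ serves all shapes. Constants are integrated exactly, so for the rest of this section we replace $f\in\cF$ by $f-\mu$.

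\begin{lemma}\label{lem:walsh}
There is a sequence $(\zeta_\bl)$ with $\|\zeta\|_{\ell^q}\lesssim1$ such that every block satisfies
\[
\sum_{\bk\in B(\bl,\bet)}\hat f(\bk)^2\le4^{-\beta|\bl|-w(\bet)}\zeta_\bl^2 .
\]
\end{lemma}

\begin{proof}
Regard $\N_0$ as a tree in which the parent of $k\ge1$ is obtained by deleting its highest bit. Fine's formula \cite{Fine} states that, for $p=\tp(k)\ge1$,
\[
\int_0^x\wal_k(z)\rd z=2^{-p-1}\Bigl(\wal_{k-2^{p-1}}(x)-\sum_{c\ge1}2^{-c}\wal_{k+2^{p+c-1}}(x)\Bigr).
\]
The left side vanishes at $0$ and $1$. Integration by parts thus bounds $|\hat F(\bk)|$, for $k_j\ne0$, by $2^{-\tp(k_j)}\sup_{\bk'}|\widehat{\partial_jF}(\bk')|$. Here $\bk'$ arises from $\bk$ by moving $k_j$ to its parent or to one of its children.

As in \cite{Dick08}, we iterate this bound. After $i\le\nu(k_j)$ moves, the $j$th component is a descendant of the $i$th ancestor of $k_j$, between $0$ and $2i$ generations below it. If $i<\nu(k_j)$, its highest bit is therefore at least the $(i+1)$th highest bit of $k_j$. Making $\alpha_j=\min(\alpha_0,\nu(k_j))$ moves in each coordinate gives
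\begin{equation}\label{eq:tree}
|\hat f(\bk)|\le2^{-w_{\alpha_0}(\bk)}\sup_{\bk'\in\mathcal N(\bk^-)}|\widehat{f^{(\bal)}}(\bk')| .
\end{equation}
Here $\mathcal N(\bk^-)$ is the set of $\bk'$ such that each $k'_j$ descends from $k^-_j$ in at most $2\alpha_0$ generations.

For fixed $\bl$, the sets $\mathcal N(\bk^-)$ with $\tp(\bk^-)=\bl$ are disjoint. Let $\mathcal N_\bl$ be their union, and define
\[
\zeta_\bl^2=4^{\lambda_0|\bl|}\sum_{\bal\in\{0,\dots,\alpha_0\}^s}\ \sum_{\bk'\in\mathcal N_\bl}\widehat{f^{(\bal)}}(\bk')^2 .
\]
Distinct members of a block have distinct $\bk^-$, so \eqref{eq:block} and \eqref{eq:tree} give the stated bound on blocks.

If $\lambda_0=0$, then $q=2$. Each $\bk'$ lies in at most $(2\alpha_0+1)^s$ of the sets $\mathcal N_\bl$, and Lemma~\ref{lem:embed} gives $\|\zeta\|_{\ell^2}\lesssim1$. If $\lambda_0>0$, we use that $\tp(\bk')\ge\bl$ on $\mathcal N_\bl$ to get
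\[
\zeta_\bl\le\sum_\bal\sum_{\bl'\ge\bl}2^{-\lambda_0|\bl'-\bl|}\,2^{\lambda_0|\bl'|}\sigma_{\bl'}(f^{(\bal)}).
\]
Young's inequality for sequences and Lemma~\ref{lem:embed} give $\|\zeta\|_{\ell^q}\lesssim1$.
\end{proof}

The \emph{gap} of $B(\bl,\bet)$ is the integer $g=m'-|\bl|\le m'$. We call the block \emph{active} if $w_d(\bet)\ge dg$. By Lemma~\ref{lem:dual}(a) and \eqref{eq:block}, a nonzero frequency with $\Pr(Z(\bk)=1)>0$ lies in an active block.

Two sums will be used repeatedly. First, H\"older's inequality gives
\begin{equation}\label{eq:A}
A_g:=\sum_{|\bl|=m'-g}\zeta_\bl^2\lesssim(m-g+1)^{(s-1)(1-2/q)},
\end{equation}
and $\sum_gA_g\lesssim1$ if $q=2$. Second, for fixed $\theta>0$ and $g_+=\max(g,0)$, the sum over shapes satisfies
\begin{equation}\label{eq:shape}
\sum_{\bet:\,w_d(\bet)\ge dg}2^{-\theta w(\bet)}\lesssim(1+g_+)^{S-1}2^{-\theta dg_+}.
\end{equation}
To see this, record the $d$ highest bits of each $\eta_j$, padded with zeros. These are $S$ nonnegative integers, and at most $(i+1)^{S-1}$ such lists have sum $i$. Summing over the at most $\alpha_0s$ remaining bits contributes a bounded factor. Summing over $i\ge dg_+$ gives \eqref{eq:shape}.

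\subsection{When the smoothness is below the order}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for $\beta<d$]
By \eqref{eq:decomp}, Lemmas~\ref{lem:dual} and \ref{lem:walsh}, and \eqref{eq:shape},
\[
\E\err(f)^2\lesssim n^{-2\beta-1}\sum_{g\le m'}A_g(1+g_+)^{S-1}4^{\beta g-dg_+}.
\]
The last factor decays exponentially in $|g|$, so \eqref{eq:A} bounds the right side by a multiple of $\Psi_0(n)^2$. Integrating \eqref{eq:amp} with $r_0=1$ gives $\E(\hat\mu^{(r)}-\mu)^2\le4\E\err(f)^2$.
\end{proof}

\subsection{When the smoothness reaches or exceeds the order}

Now let $\beta\ge d$, so that $\gamma\ge1/2$. For integers $0\le G\le m$ define
\[
\Lambda_G=(m-G+1)^{s-1},\quad x_G=n^{-\beta-1/2}\Lambda_G^{-1/q}2^{\gamma G},\quad \delta_G=\Lambda_G(1+G)^{S-1}2^{-G}.
\]

\begin{lemma}\label{lem:tail}
We have $P(x_G)\lesssim\delta_G$ for $0\le G\le m$, and $\E\err(f)^2\lesssim x_m^2\delta_m$.
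\end{lemma}

\begin{proof}
Let $K$ be the union of the active blocks with
\[
g\ge G\qquad\text{and}\qquad w(\bet)\le dg+2\gamma(g-G).
\]
For a given $g\ge G$ there are at most $\Lambda_G$ levels. By \eqref{eq:shape} with $\theta=1/(4\gamma)$, the number of shapes is $\lesssim(1+g)^{S-1}2^{(g-G)/2}$. Therefore
\[
2^{-m'}\#K\lesssim\Lambda_G\sum_{g\ge G}(1+g)^{S-1}2^{(g-G)/2-g}\lesssim\delta_G .
\]

Let $\Sigma_g$ be the sum of $4^{-w(\bet)}$ over the shapes of active blocks with gap $g$ outside $K$. For $g<G$, apply \eqref{eq:shape} with $\theta=2$. For $g\ge G$, use $4^{-w(\bet)}\le2^{-dg-2\gamma(g-G)}2^{-w(\bet)}$ and apply \eqref{eq:shape} with $\theta=1$. Since $2\gamma=2(\beta-d)+1$, we obtain
\[
4^{\beta g}\Sigma_g\lesssim(1+G)^{S-1}4^{(\beta-d)G}\chi(g-G),
\]
where $\chi(i)=4^{(\beta-d)i}$ for $i<0$ and $\chi(i)=(1+i)^{S-1}2^{-i}$ for $i\ge0$.

We claim that $\sum_gA_g\chi(g-G)\lesssim\Lambda_G^{1-2/q}$. If $\beta=d$, then $q=2$, $\chi$ is bounded and $\sum_gA_g\lesssim1$. If $\beta>d$, then $\chi$ decays exponentially in both directions, and \eqref{eq:A} gives $A_g\lesssim\Lambda_G^{1-2/q}(1+|g-G|)^{s-1}$. This proves the claim. Lemmas~\ref{lem:dual} and \ref{lem:walsh} now yield
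\begin{align*}
\sum_{\bk\notin K\cup\{\bzero\}}\Pr(Z(\bk)=1)\hat f(\bk)^2
&\lesssim n^{-2\beta-1}\sum_gA_g4^{\beta g}\Sigma_g\\
&\lesssim n^{-2\beta-1}\Lambda_G^{1-2/q}(1+G)^{S-1}4^{(\beta-d)G}=x_G^2\delta_G .
\end{align*}
The tail bound follows from \eqref{eq:cheb}. For $G=m$ the set $K$ is empty, so the sum above equals $\E\err(f)^2$.
\end{proof}

\begin{proof}[Proof of the remaining upper bounds in Theorem~\ref{thm:main}]
Take $r_0=\min(r,\lfloor2\gamma\rfloor+1)$ and an integer $0\le G_0\le m$. We write the mean squared error as $\int_0^\infty2x\Pr(|\hat\mu^{(r)}-\mu|>x)\rd x$ and split the integral at $x_{G_0},\dots,x_m$. These points satisfy $x_G\le x_{G+1}\lesssim x_G$. By \eqref{eq:amp}, the part beyond $x_m$ is at most $4^{r_0}P(x_m)^{r_0-1}\E\err(f)^2$. Hence Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:mse}
e(m,r)^2\lesssim x_{G_0}^2+\sum_{G=G_0}^mx_G^2\delta_G^{r_0},
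\end{equation}
where
\[
x_G^2\delta_G^{r_0}=n^{-2\beta-1}\Lambda_G^{r_0-2/q}(1+G)^{(S-1)r_0}2^{(2\gamma-r_0)G}.
\]

If $r>2\gamma$, then $r_0>2\gamma$ and the sum is bounded by a multiple of its first term. For $s=1$ take $G_0=0$. For $s\ge2$ take $G_0\le m/2$ with $2^{G_0}\asymp m^{s-1}(\lg m)^{S-1}$. In both cases $\delta_{G_0}\lesssim1$ and $x_{G_0}\asymp\Psi(n)$, which proves (i).

If $r\le2\gamma$, then $r_0=r$. Take $G_0=0$, so that $x_{G_0}^2\le n^{-2\beta-1}$. For $r=2\gamma$, the sum in \eqref{eq:mse} is at most $n^{-2\beta-1}$ times a polynomial in $m$. For $r<2\gamma$, it is bounded by a multiple of its last term, which has order $n^{-2d-r}m^{(S-1)r}$ and dominates $n^{-2\beta-1}$. These are the upper bounds in (iii).
\end{proof}

\section{Sharpness of the rate}\label{sec:lower}

\subsection{Test functions}

Let $b=2(\alpha+3)$. Define
\[
\varphi(\bx)=\prod_{j=1}^s\bigl(x_j(1-x_j)\bigr)^{db/2}
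\]
on $[0,1]^s$, and $\varphi=0$ elsewhere. Its mixed derivatives up to order $\alpha+2$ in each variable are continuous on $\R^s$. Its Walsh coefficients satisfy
\begin{equation}\label{eq:phi}
\begin{aligned}
\hat\varphi(\bet)&=0&&\text{if $\nu(\eta_j)>db$ for some $j$},\\
|\hat\varphi(\bet)|&\lesssim2^{-w(\bet)}&&\text{for all $\bet\in\N_0^s$},\\
|\hat\varphi(\bet)|&\asymp2^{-w(\bet)}&&\text{if $\nu(\eta_j)=db$ for all $j$}.
\end{aligned}
\end{equation}
To verify this, expand the powers of $x=\frac12-\sum_p2^{-p-1}(-1)^{x(p)}$, a series whose coefficients have absolute sum $1$. A term of $x^i$ contributes to $\wal_\eta$ only if each bit of $\eta$ occurs among its $i$ factors. So the coefficient of $\wal_\eta$ vanishes if $\nu(\eta)>i$, and has modulus at most $i^{\nu(\eta)}2^{-w(\eta)}$ in general. If $\nu(\eta)=i$, it equals $(-1)^ii!\,2^{-w(\eta)-i}$.

For $\bl\in\N_0^s$ and integers $0\le a_j<2^{\ell_j}$, let $\varphi_{\bl,\ba}(\bx)=\varphi((2^{\ell_j}x_j-a_j)_j)$. For fixed $\bl$, these functions live on the $2^{|\bl|}$ disjoint elementary intervals with side lengths $2^{-\ell_j}$.

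\begin{lemma}\label{lem:test}
There is a constant $c_0>0$ such that, for all $H\in\N_0$ and all coefficients $U_{\bl,\ba}\in[-1,1]$,
\[
f_U=c_0\,2^{-\beta H}(H+1)^{-(s-1)/q}\sum_{|\bl|=H}\sum_\ba U_{\bl,\ba}\varphi_{\bl,\ba}\in\cF .
\]
\end{lemma}

\begin{proof}
Put $\psi_\bl=\sum_\ba U_{\bl,\ba}\varphi_{\bl,\ba}$ and $f_*=2^{-\beta H}\sum_{|\bl|=H}\psi_\bl$. Then
\begin{equation}\label{eq:psi}
\|\psi_\bl^{(\bal)}\|_\infty\lesssim2^{\bal\cdot\bl}\qquad\text{for }\bal\in\{0,\dots,\alpha+2\}^s .
\end{equation}
Let $F=f_*^{(\bal)}$ with $\bal\in\{0,\dots,\alpha\}^s$.

Suppose $\lambda<1$, and let $J$ be a box in the variables $u$ with side lengths $z_j$. For any values of the other variables, \eqref{eq:psi} gives
\[
|\Delta(F,J)|\lesssim\sum_{\bl\in\N_0^s}2^{-\lambda|\bl|}\prod_{j\in u}\min(1,2^{\ell_j}z_j)\lesssim\vol(J)^\lambda .
\]
Hence $N_{\alpha,\lambda}(f_*)\lesssim1$, which settles (V) for $\lambda<1$.

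Now let $\lambda\le1$, and let $\mathfrak F$ be the Fourier transform on $\R^s$. Put $\omega_\bl(\bxi)=\prod_j(1+4^{-\ell_j}\xi_j^2)^{\alpha+2}$. By \eqref{eq:psi}, $\int\omega_\bl|\mathfrak F\psi_\bl|^2\lesssim1$. Since $0<\beta<\alpha+2$, we also have $\sum_\bl4^{-\beta|\bl|}/\omega_\bl(\bxi)\lesssim\prod_j(1+\xi_j^2)^{-\beta}$. The Cauchy--Schwarz inequality in $\bl$ gives
\begin{equation}\label{eq:sob}
\int_{\R^s}\prod_j(1+\xi_j^2)^\beta\,|\mathfrak Ff_*(\bxi)|^2\rd\bxi\lesssim\sum_{|\bl|=H}\int\omega_\bl|\mathfrak F\psi_\bl|^2\lesssim(H+1)^{s-1}.
\end{equation}
This settles (V) for $\lambda=1$, because Cauchy--Schwarz on each box gives $V_1^u(F)\le\|(\prod_{j\in u}\partial_j)F\|_{L^2}$.

For (S), note that $F$ has a representation \eqref{eq:RL} with only the term $u=1{:}s$. If $\lambda=1$, then $F_{1:s}=\partial_1\cdots\partial_sF$. If $\lambda<1$, the beta integral shows that $F_{1:s}$ is the convolution of $\partial_1\cdots\partial_sF$ with $\prod_j\bigl((x_j)_+^{-\lambda}/\Gamma(1-\lambda)\bigr)$. Multiply this kernel by $\exp(-\varepsilon\sum_jx_j)$. Its Fourier transform then has modulus at most $\prod_j|\xi_j|^{\lambda-1}$, and the convolution tends to $F_{1:s}$ uniformly on $[0,1]^s$ as $\varepsilon\downarrow0$. In both cases
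\[
\|F\|_{\lambda,s}^2\lesssim\int_{\R^s}\prod_j|\xi_j|^{2\lambda}|\mathfrak FF(\bxi)|^2\rd\bxi\lesssim(H+1)^{s-1}
\]
by \eqref{eq:sob}.

For (H), the bounds just proved, Lemma~\ref{lem:embed} and $|\int f_*|\lesssim1$ give $[F]_{\lambda,\infty}\lesssim1$ and $[F]_{\lambda,2}\lesssim(H+1)^{(s-1)/2}$. It remains to use $[F]_{\lambda,q}\le[F]_{\lambda,2}^{2/q}[F]_{\lambda,\infty}^{1-2/q}$.
\end{proof}

Following Bakhvalov \cite{Bak}, we bound the supremum over $\cF$ from below by an average. From now on the $U_{\bl,\ba}$ are independent and uniform on $[-1,1]$, and independent of the algorithm. The standard form of this argument gives the next lemma.

\begin{lemma}\label{lem:minimax}
Every randomized algorithm that uses at most $N$ function values, possibly chosen adaptively, has worst-case RMSE $\gtrsim\Psi_0(N)$ on $\cF$.
\end{lemma}

\begin{proof}
Take $H=\lceil\log_2N\rceil+1$ and condition on the randomness of the algorithm. At each query, reveal for every $\bl$ the coefficient of the elementary interval containing the query point. At the end at least half of the coefficients are unrevealed, and they are still independent and uniform. There are $\gtrsim2^HH^{s-1}$ of them. Each adds an amount of order $4^{-\beta H-H}H^{-2(s-1)/q}$ to the conditional variance of $\int f_U$. That variance is therefore $\gtrsim\Psi_0(N)^2$.
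\end{proof}

This proves Theorem~\ref{thm:main}(ii) when $\beta<d$ or $s=1$. For the other cases we use the quantity
\[
R_H=\Bigl(\sum_{|\bl|=H}\sum_\ba\err(\varphi_{\bl,\ba})^2\Bigr)^{1/2},
\]
which depends only on the points of one replicate.

\begin{lemma}\label{lem:transfer}
If $x>0$ and $\Pr(R_H<x)\le1/(4r)$, then
\[
e(m,r)\gtrsim r^{-1}2^{-\beta H}(H+1)^{-(s-1)/q}\,x .
\]
\end{lemma}

\begin{proof}
With probability at least $1/2$, all $2r-1$ replicates have $R_H\ge x$. Condition on such point sets. Ball's theorem \cite{Ball} says that every hyperplane section of a cube of side one has volume at most $\sqrt2$. For each replicate it implies
\[
\Pr\nolimits_U\Bigl(\Bigl|\sum_{\bl,\ba}U_{\bl,\ba}\err(\varphi_{\bl,\ba})\Bigr|\le\frac{x}{8r}\Bigr)\le\frac{\sqrt2}{8r}\le\frac1{4r}.
\]
So with conditional probability at least $1/2$ this sum exceeds $x/(8r)$ in modulus for every replicate. The median is one of the replicates, and Lemma~\ref{lem:test} finishes the proof.
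\end{proof}

\subsection{Runs of zeros in the scrambled dual net}

Let $m^*$ be the least multiple of $SQ$ with $m^*\ge m$. A \emph{pattern} is a pair $(\by,\bh)$ with
\[
\by\in(Q\N_0)^s,\qquad\bh\in(Q\N)^S,\qquad\min_ih_i\ge b,\qquad d|\by|+|\bh|=m^* .
\]
It determines a vector $\bL$ by $L_i=y_{j(i)}+h_i$, and $|\bL|=m^*$. For each such $\bL$ fix one vector $\bv=\bv(\bL)$ from Lemma~\ref{lem:dual}(b), and put $X_i=(M_i^{-1})^\tran v_i$. Let $\cE_i$ be the event that the bits of $X_i$ larger than $y_{j(i)}$ are exactly
\[
y_{j(i)}+1,\ \dots,\ y_{j(i)}+b-1\quad\text{and}\quad\tp(v_i).
\]
We say that the pattern \emph{occurs} on the event $\cE=\bigcap_i\cE_i$. Primes refer to a second pattern.

\begin{lemma}\label{lem:pattern}
\begin{enumerate}
\item[\textup{(a)}] $\Pr(\cE)\asymp2^{-|\bh|}$. The event $\cE_i$ depends only on columns $y_{j(i)}+1,\dots,L_i+Q$ of $M_i^{-1}$.
\item[\textup{(b)}] For two distinct patterns, $\Pr(\cE'\mid\cE)=0$ if $\bL'=\bL$. Otherwise
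\[
\Pr(\cE'\mid\cE)\le\prod_{i:\,L'_i\ne L_i}2^{-h'_i}.
\]
\item[\textup{(c)}] Let $\bl=d\by$. On $\cE$ there is a frequency $\bk$ with $Z(\bk)=1$ and $k_j=k_j^\circ+2^{\ell_j}\eta_j$, where $0\le k^\circ_j<2^{\ell_j}$, $\nu(\eta_j)=db$ and $w(\bet)\le d|\bh|+dS(Q+b^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $X_i$ is uniform among those with highest bit $\tp(v_i)$. The event $\cE_i$ prescribes $\tp(v_i)-1-y_{j(i)}$ of its free digits, so $2^{-h_i-Q}\le\Pr(\cE_i)\le2^{-h_i}$. Digit $p$ of $X_i$ depends only on column $p$ of $M_i^{-1}$, and the matrices $M_i$ are independent. This proves (a).

If $\bL'=\bL$, then $X'_i=X_i$ for all $i$ and $\by'\ne\by$. The two events are disjoint, because on $\cE$ the second highest bit of $X_i$ is $y_{j(i)}+b-1$. If $L_i'\ne L_i$, these two numbers are distinct multiples of $Q$. Then $\tp(v'_i)\ne\tp(v_i)$, so $\cE_i$ and $\cE'_i$ are independent. Since $\Pr(\cE'\mid\cE)=\prod_i\Pr(\cE'_i\mid\cE_i)$, part (b) follows.

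For (c), take the frequency with $\tilde k_i=X_i$. It has $Z(\bk)=1$ because $M_i^\tran X_i=v_i$. A bit $p$ of $X_i$ becomes a bit of $k_{j(i)}$ in $(d(p-1),dp]$, and this bit exceeds $\ell_{j(i)}$ exactly when $p>y_{j(i)}$. Each $i$ thus supplies $b$ bits of $\eta_{j(i)}$, whose sum is at most $d(h_i+Q+b^2)$.
\end{proof}

\subsection{When there are too few replicates}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(iii)]
Here $r<2\gamma$ is bounded, so by Lemma~\ref{lem:minimax} we may assume that $m$ is large. We use the single integrand $c_0\varphi$, which lies in $\cF$ by Lemma~\ref{lem:test} with $H=0$.

There are $\asymp m^{S-1}$ patterns with $\by=\bzero$ and $\min_ih_i\ge m^*/(2S)$. Each occurs with probability $\asymp1/n$, and any two satisfy $\Pr(\cE'\mid\cE)\le2^{-m/(2S)}$. By Bonferroni's inequality, at least one occurs with probability $\gtrsim m^{S-1}/n$. In that case Lemma~\ref{lem:pattern}(c) and \eqref{eq:phi} give a frequency $\bet$ with $Z(\bet)=1$, $\nu(\eta_j)=db$ for all $j$, and $|\hat\varphi(\bet)|\gtrsim n^{-d}$.

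Condition on the matrices and on all digits of $\bD$ except the $bS$ digits at the bits of $\bet$. By \eqref{eq:phi}, no other frequency with a nonzero coefficient contains all these bits. So \eqref{eq:decomp} shows that $\err(\varphi)\wal_\bet(\bD)$ has conditional mean $\hat\varphi(\bet)$. At least one of the $2^{bS}$ equally likely choices of the free digits must then give $|\err(\varphi)|\ge|\hat\varphi(\bet)|$.

It follows that, for one of the two signs, $\pm\err(\varphi)\gtrsim n^{-d}$ with probability $\gtrsim m^{S-1}/n$. If this happens in the first $r$ replicates, it happens for the median. Hence $e(m,r)^2\gtrsim n^{-2d}(m^{S-1}/n)^r$.
\end{proof}

\subsection{When the number of replicates is arbitrary}

We now need patterns that occur with probability close to one. The vectors $\bv(\bL)$ may share components, in which case their images are strongly dependent. We limit the effect of this by dividing the run of zeros almost equally among the coordinates.

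\begin{lemma}\label{lem:runs}
Let $s\ge2$. There is a constant $c_1>0$ with the following property. For all large $m$ and every integer $1\le T\le m^{2/3}$, there is a positive multiple $g$ of $SQ$, not depending on the net, such that
\[
2^g\asymp(m/T)^{s-1}(\lg m)^{S-1}
\]
and some pattern with $|\bh|=g$ occurs with probability at least $1-e^{-c_1T}$.
\end{lemma}

\begin{proof}
Put $W=m/(10sST)$, so that $W\gtrsim m^{1/3}$. Let $g$ be the least multiple of $SQ$ with $2^g\ge W^{s-1}(\lg m)^{S-1}$. Then $g\asymp\lg m\asymp\lg W$. The number $z=(m^*-g)/S$ is a multiple of $Q$, and $z\ge m/(2S)$ for large $m$. For $\tau=0,\dots,T-1$, let $\Pi_\tau$ be the set of patterns with $|\bh|=g$ and
\[
\Bigl|h_i-\frac gS\Bigr|\le\frac{g}{2sS}\quad(i\in1{:}S),\qquad 3\tau W\le y_j-z\le(3\tau+1)W\quad(j<s).
\]
The last coordinate is $y_s=z-\sum_{j<s}(y_j-z)$. It is a multiple of $Q$, and it is nonnegative because $3sTW<z$. Thus $\#\Pi_\tau\asymp W^{s-1}g^{S-1}\asymp2^g$. If $Y_\tau$ is the number of patterns in $\Pi_\tau$ that occur, then $\E Y_\tau\asymp1$.

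For each $j\in1{:}s$, the ranges of $y_j$ for different $\tau$ are at distance at least $2W>g+Q$. By Lemma~\ref{lem:pattern}(a), the variables $Y_\tau$ depend on disjoint sets of columns of the matrices $M_i^{-1}$. They are therefore independent, and it suffices to prove $\Pr(Y_\tau>0)\gtrsim1$. We use the second moment method.

Since $(1+\frac1{2s})(1-\frac1s)<1-\frac1{2s}$, for large $m$ every pattern in $\Pi_\tau$ satisfies
\begin{equation}\label{eq:balance}
2^{h_i}\ge W^{1/(2S)}\quad(i\in1{:}S),\qquad\prod_{i:\,j(i)=j}2^{h_i}\le W^{1-1/(2s)}\quad(j\in1{:}s).
\end{equation}
Fix $(\by,\bh)\in\Pi_\tau$. Sort the other patterns $(\by',\bh')\in\Pi_\tau$ by the set $u=\{j:|y'_j-y_j|\le g\}$. If $j(i)\notin u$, then $L'_i\ne L_i$.

Suppose $u\ne1{:}s$. One coordinate of $\by'$ outside $u$ is determined by the others. So the number of patterns with this $u$ is
\[
\lesssim g^{\#u}\,W^{s-1-\#u}\,g^{S-1}\asymp2^g(g/W)^{\#u}.
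\]
By Lemma~\ref{lem:pattern}(b) and \eqref{eq:balance}, each has $\Pr(\cE'\mid\cE)\le2^{-g}W^{(1-1/(2s))\#u}$. The sum of these conditional probabilities is $\lesssim(gW^{-1/(2s)})^{\#u}\lesssim1$.

Suppose $u=1{:}s$. There are $\lesssim g^{s+S}$ such patterns. By Lemma~\ref{lem:pattern}(b) and \eqref{eq:balance}, each has $\Pr(\cE'\mid\cE)\le W^{-1/(2S)}$. The sum is again $\lesssim1$.

We have shown that $\E(Y_\tau\mid\cE)\lesssim1$ for every pattern in $\Pi_\tau$. Hence $\E Y_\tau^2\lesssim\E Y_\tau$, and $\Pr(Y_\tau>0)\ge(\E Y_\tau)^2/\E Y_\tau^2\gtrsim1$.
\end{proof}

\begin{lemma}\label{lem:R}
In the setting of Lemma~\ref{lem:runs}, let $H=m^*-g$. There is a constant $c_2>0$ such that, for large $m$,
\[
\Pr\bigl(R_H<c_22^{-H/2-dg}\bigr)\le e^{-c_1T}+2^{-m/2}.
\]
\end{lemma}

\begin{proof}
Call $\bk\ne\bzero$ \emph{sparse} if $\nu(k_j)\le2db$ and $\tp(k_j)\le2m$ for all $j$. There are at most $(2m+1)^{2bS}$ sparse frequencies. By Lemma~\ref{lem:dual}(a), the probability that one of them has $Z(\bk)=1$ is at most $2^{-m/2}$ for large $m$. Assume that none does, and that a pattern with $|\bh|=g$ occurs. Take $\bl,\bk,\bk^\circ,\bet$ from Lemma~\ref{lem:pattern}(c). Then $|\bl|=H\le m$, and all bits of $\bet$ are at most $m$ because $g\lesssim\lg m$.

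Write $2^\bl\bet'=(2^{\ell_j}\eta'_j)_j$ and consider
\[
\Phi=\wal_{\bk^\circ}\sum_\ba\varphi_{\bl,\ba}=\sum_{\bet'\in\N_0^s}\hat\varphi(\bet')\wal_{\bk^\circ+2^\bl\bet'} .
\]
By \eqref{eq:phi}, the term $\bet'=\bet$ in the expansion \eqref{eq:decomp} of $\err(\Phi)$ has modulus $\gtrsim2^{-dg}$.

Suppose another $\bet'$ gives a nonzero term. The digitwise sum of $\bk$ and $\bk^\circ+2^\bl\bet'$ is nonzero, has $Z=1$, and has at most $2db$ bits in each component. It is not sparse, so it has a bit above $2m$. Hence $\bet'$ has a bit above $m$. Since $\sum_{\eta\in\N_0}2^{-w(\eta)}=\prod_p(1+2^{-p})<\infty$, all such terms together have modulus $\lesssim2^{-m}$. As $g\lesssim\lg m$, we get $|\err(\Phi)|\gtrsim2^{-dg}$ for large $m$.

Finally, $\wal_{\bk^\circ}$ is constant on each elementary interval of level $\bl$. So $\Phi$ is a signed sum of the $2^H$ functions $\varphi_{\bl,\ba}$, and $|\err(\Phi)|\le2^{H/2}R_H$ by Cauchy--Schwarz.
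\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:minimax}, only the case $\beta\ge d$, $s\ge2$ is left. In particular $\beta\ge1$.

First let $m$ be large and $r\le2^{\sqrt m}$. Take $T=\lceil c_1^{-1}\ln(8r)\rceil$. Then $T\le m^{2/3}$ and $e^{-c_1T}+2^{-m/2}\le1/(4r)$. Lemmas~\ref{lem:transfer} and \ref{lem:R} give
\[
e(m,r)\gtrsim r^{-1}n^{-\beta-1/2}m^{-(s-1)/q}2^{\gamma g}\asymp r^{-1}T^{-(s-1)\gamma}\Psi(n).
\]
In this range $\lg N\asymp m$, so $\Psi(N)\asymp r^{-\beta-1/2}\Psi(n)$. Since $T\lesssim\lg r$ and $\beta+1/2>1$, we conclude that $e(m,r)\gtrsim\Psi(N)$.

In the remaining cases $m$ is bounded or $r>2^{\sqrt m}$, and so $\lg N\lesssim(\lg r)^2$. Take $H=m+1$. At each level with $|\bl|=H$, at least half of the elementary intervals contain no point of the net. For these, $\err(\varphi_{\bl,\ba})=-2^{-H}\int\varphi$. Thus $R_H\gtrsim n^{-1/2}m^{(s-1)/2}$ always holds, and Lemma~\ref{lem:transfer} gives
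\[
e(m,r)\gtrsim r^{-1}n^{-\beta-1/2}\asymp r^{\beta-1/2}N^{-\beta-1/2}.
\]
The factor $r^{\beta-1/2}$ dominates every fixed power of $\lg N$, so the right side is $\gtrsim\Psi(N)$.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} separates the roles of the median and of interlacing. A bounded number of replicates restores the exponent $\beta+1/2$ for any order $d$. The order then determines the logarithms. Each additional order removes a factor $(\log N)^{s-1}$, up to powers of $\log\log N$, as long as $d\le\beta$. Once $d>\beta$ the rate is optimal among all algorithms.

Several points remain open. At the threshold $r=2\gamma$ we have found the exponent of $n$ but not the power of the logarithm. For growing $r$, the theorem shows that additional replicates cannot improve the order at a given cost, but it does not give the exact dependence on $r$. The lower bound in (ii) concerns the worst case over $\cF$, and the integrand may depend on $m$ and $r$. Completely random designs, which \cite{Pan} also covers, are outside the theorem because their $t$ parameter is not bounded.

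Our constants depend on $s$, $d$ and $t$, and the smallest available $t$ grows with $ds$. A higher order may therefore not pay off at practical sample sizes. It would be useful to combine the present analysis with the dimension-independent bounds of \cite{Pan2,YZP}.

\begin{thebibliography}{99}

\bibitem{Bak} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{Journal of Complexity}, 31:502--516, 2015. Russian original 1959.

\bibitem{Ball} K.~Ball. Cube slicing in $\mathbb R^n$. \emph{Proceedings of the American Mathematical Society}, 97:465--473, 1986.

\bibitem{Dick08} J.~Dick. Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. \emph{SIAM Journal on Numerical Analysis}, 46:1519--1553, 2008.

\bibitem{Dick11} J.~Dick. Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. \emph{The Annals of Statistics}, 39:1372--1398, 2011.

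\bibitem{DickErr} J.~Dick. Erratum to ``Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands''. arXiv:1007.0842, August 2026.

\bibitem{Fine} N.~J. Fine. On the Walsh functions. \emph{Transactions of the American Mathematical Society}, 65:372--414, 1949.

\bibitem{GLT} T.~Goda, Y.~Liu, and R.~Tempone. Quasi-Monte Carlo with a Hankel random digital net. arXiv:2604.24105, 2026.

\bibitem{GSM} T.~Goda, K.~Suzuki, and M.~Matsumoto. A universal median quasi-Monte Carlo integration. \emph{SIAM Journal on Numerical Analysis}, 62:533--566, 2024.

\bibitem{HHY} S.~Heinrich, F.~J. Hickernell, and R.-X. Yue. Optimal quadrature for Haar wavelet spaces. \emph{Mathematics of Computation}, 73:259--277, 2004.

\bibitem{Mat} J.~Matou\v{s}ek. On the $L_2$-discrepancy for anchored boxes. \emph{Journal of Complexity}, 14:527--556, 1998.

\bibitem{Owen95} A.~B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, pages 299--317. Springer, 1995.

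\bibitem{Owen97} A.~B. Owen. Scrambled net variance for integrals of smooth functions. \emph{The Annals of Statistics}, 25:1541--1562, 1997.

\bibitem{Pan} Z.~Pan. Automatic optimal-rate convergence of randomized nets using median-of-means. \emph{Mathematics of Computation}, 95, 2026. Statement numbers refer to arXiv:2411.01397.

\bibitem{Pan2} Z.~Pan. Dimension-independent convergence rates of randomized nets using median-of-means. \emph{Mathematics of Computation}, 2026. arXiv:2505.13815.

\bibitem{PO1} Z.~Pan and A.~B. Owen. Super-polynomial accuracy of one dimensional randomized nets using the median-of-means. \emph{Mathematics of Computation}, 92:805--837, 2023.

\bibitem{PO2} Z.~Pan and A.~B. Owen. Super-polynomial accuracy of multidimensional randomized nets using the median-of-means. \emph{Mathematics of Computation}, 93:2265--2289, 2024.

\bibitem{Ull} M.~Ullrich. A Monte Carlo method for integration of multivariate smooth functions. \emph{SIAM Journal on Numerical Analysis}, 55:1188--1200, 2017.

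\bibitem{YZP} Z.~Ye, C.~Zhu, and Z.~Pan. Robust high-dimensional integration using medians of coarsely scrambled Sobol' sequences. arXiv:2609.05979, 2026.

\end{thebibliography}
\end{document}
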